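# Law of Large Numbers Rates for Discounted Mean-field Type Control with Common Noise and Small Cost Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted mean-field type control of $N$ agents in discrete time, with common noise, a compact state space and finitely many actions. We assume neither convexity nor nondegeneracy of the dynamics. The known error bounds pass through the Wasserstein distance and decay like $N^{-1/d}$ in dimension $d\ge3$, even when the agents interact through a few averages.

We keep the usual Lipschitz and contraction conditions, but measure the mean-field term in a weaker norm, with sampling error of order $n^{-1/p}$ and metric entropy of order $\epsilon^{-p}$ for some $p>2$. Suppose that the action costs carry independent shocks, however small, whose differences have bounded densities. We prove that the centralized optimal cost then converges at the rate $N^{-1/p}$, and that this rate cannot be improved. For Lipschitz pairwise interactions on the unit ball of $\mathbb R^d$, the error is $O((d^2/N)^{1/p})$ for every $p>2$, with a constant independent of $d$. We also construct a symmetric policy that observes a shared sample of $n\le N$ agents and has regret $O(n^{-1/p})$. Without shocks we obtain a possibly smaller exponent, which depends only on $p$, the discount factor and the number of actions. An example shows that such a loss does occur.

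## 1 Introduction

This paper asks how large a team must be for its mean-field limit to be accurate, and how many agents must be observed to control it almost optimally. We look for answers that do not grow exponentially with the dimension of the state.

We use the model of Bayraktar, Bäuerle and Kara [4], with cost shocks added. There are $N$ agents, with states in a metric space $(\mathbb X,\rho)$ and actions in a finite set $\mathbb U$. Writing $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x^i}$, the states evolve as
$$x^i_{t+1}=f(x^i_t,u^i_t,\mu_{\mathbf x_t},w^i_t,w^0_t).$$
Here $f$ is measurable, and the idiosyncratic noises $w^i_t$ and the common noises $w^0_t$ are independent i.i.d. families. Let $\mathcal T^{w^0}(\cdot|x,u,\mu)$ be the law of the next state given the common noise.

Before acting, agent $i$ sees a vector of *cost shocks* $\xi^i_t\in\mathbb R^{\mathbb U}$. The shocks are i.i.d. copies of an integrable vector $\xi$, independent of the other noises. The case $\xi=0$ is the model of [4].

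An admissible team policy $\boldsymbol\gamma$ may be randomized, and may use the past actions and the past and present states and shocks of all agents. For $0<\beta<1$, put
$$J^N_\beta(\mathbf x_0,\boldsymbol\gamma)=\sum_{t\ge0}\beta^tE\Big[\frac1N\sum_{i=1}^N\big(c(x^i_t,u^i_t,\mu_{\mathbf x_t})+\xi^i_t(u^i_t)\big)\Big].$$
Our benchmark is the centralized optimal cost $J^{N,*}_\beta(\mathbf x_0)=\inf_{\boldsymbol\gamma}J^N_\beta(\mathbf x_0,\boldsymbol\gamma)$.

### 1.1 Problem Motivation

Three obstacles are identified in [4]: the size of the model, the coordination of the agents, and the observation of the whole population. The last approximation in that paper addresses all three. It divides $\mathbb X$ into $M$ bins and follows a sample of $n$ agents. On a $d$-dimensional cube its regret bound is of order $M^{-1/d}+\sqrt{M/n}$. Accuracy $\epsilon$ therefore calls for about $\epsilon^{-d-2}$ observed agents and a finite model of size doubly exponential in $d$.

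For arbitrary Wasserstein-Lipschitz coefficients, the mean-field limit can require exponentially many agents even without control. Many models, however, depend on the population through moments or pairwise kernels. A sample estimates their coefficients at a rate close to $n^{-1/2}$ in any dimension.

This does not settle the control problem. The value function depends on the whole distribution, the optimization is not convex, and a finite team can exploit its own sampling errors. Does optimal control preserve the rate of the law of large numbers for the coefficients? We show that in general it does not, and that arbitrarily small cost shocks restore this rate.

### 1.2 Literature Review and Contributions

Measure valued formulations in discrete time are developed in [3, 4, 7, 14]. Motte and Pham [15] bound the finite population error under common noise by a power of the mean Wasserstein error of an empirical measure. Mekkaoui and Pham [12] extend this to non-exchangeable agents. On finite spaces, the $N^{-1/2}$ bounds of [13] grow polynomially with the number of states, and sub-sampled policies are analyzed in [2].

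In continuous time, Daudin, Delarue and Jackson [8] put forward the principle that the rate depends on the norm in which the data are regular. Munoz [16] recently obtained the optimal rate for Wasserstein-Lipschitz data, allowing additive common noise. Both papers concern nondegenerate diffusions.

Sampling bounds that are free of the number of types are known for static problems. Alon, Fernandez de la Vega, Kannan and Karpinski [1] treated dense constraint satisfaction, using linear programming duality to pass from the sample to the population. The optimal sample size was recently found by Bender and Krauthgamer [6] for Max-Cut and by Bei and Wu [5] for general constraints of fixed arity. For a single agent, Rust [19] removed the curse of dimensionality by sampling, under regularity of the transition density.

Several of our ingredients have earlier sources. Cost shocks are standard in dynamic discrete choice [18]. Decoupling agents through prices goes back at least to Whittle [21]. Grill et al. [10] linearize a smoothed Bellman operator to speed up single agent planning. We use an entropy theorem of Rudelson and Vershynin [17], and our counterexample adapts the sum-check protocol [11].

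**Contributions.** All upper bounds below assume finitely many actions and the Lipschitz, contraction and complexity conditions of Assumptions 1 and 2.

- In Section 2, we construct a convex class of single agent cost functions that controls the increments of the mean-field value function.
- In Section 3, we bound the Gaussian complexity of this class. Each minimization over actions can multiply the complexity by more than $1/\beta$. The main step shows that shocks bring this factor close to one, which makes the infinite horizon harmless.
- In Section 4, we prove the main result, Theorem 1. With shocks satisfying Assumption 3, the team converges at the rate of the uncontrolled law of large numbers. Without them, it converges at a fixed power of that rate.
- In Section 5, we bound the sampling error of the finite model of [4] independently of the number of bins. We also extend its policy to the states that the sample misses.
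- In Section 6, we show that the rate of Theorem 1 with shocks is optimal, and that it can fail without them.

## 2 Measure Valued MDP and Its Dual Class

### 2.1 Assumptions

Let $\mathcal A=-\mathcal A$ be a nonempty class of 1-Lipschitz functions from $\mathbb X$ to $[-1,1]$. Writing $\langle\cdot,\cdot\rangle$ for integration, put
$$\|\mu-\mu'\|_{\mathcal A}=\sup_{\varphi\in\mathcal A}\langle\varphi,\mu-\mu'\rangle .$$

**Assumption 1.**

i) $\mathbb X$ is compact and $\mathbb U$ has $q\ge2$ elements.

ii) There are $K_1,K_2\geq 0$ with $\beta(K_1+K_2)<1$ such that
$$E\,W_1\big(\mathcal T^{w^0}(\cdot|x,u,\mu),\mathcal T^{w^0}(\cdot|x',u,\mu')\big)\le K_1\rho(x,x')+K_2\|\mu-\mu'\|_{\mathcal A}.$$

iii) There is $K_c>0$ such that $|c|\le K_c$ and
$$|c(x,u,\mu)-c(x',u,\mu')|\le K_c\big(\rho(x,x')+\|\mu-\mu'\|_{\mathcal A}\big).$$

In [4] the norm is $W_1$ and $K_1=K_2=K_f$, so that ii) corresponds to their condition $2K_f\beta<1$.

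Let $g_1,g_2,\dots$ be independent standard Gaussians. For a bounded set $S\subset\mathbb R^n$ and a uniformly bounded function class $\mathcal F$, define
$$G(S)=E\sup_{s\in S}\frac1n\sum_{i=1}^ng_is_i,\qquad G_n(\mathcal F)=\sup_{z_1,\dots,z_n}G\big(\{(\psi(z_i))_{i\le n}:\psi\in\mathcal F\}\big).$$
Let $\mathcal N(S,\mathsf d,\epsilon)$ be the least number of closed $\epsilon$-balls with centers in $S$ that cover $S$.

**Assumption 2.** There are $p>2$ and $D\ge1$ such that, for all $n\geq 1$ and $\epsilon>0$,
$$G_n(\mathcal A)\le r_n:=(D/n)^{1/p},\qquad\log\mathcal N(\mathcal P(\mathbb X),\|\cdot\|_{\mathcal A},\epsilon)\le D\epsilon^{-p}.$$

**Assumption 3.** There is $\tau\in(0,1]$ such that, for all $u\ne u'$, the difference $\xi(u)-\xi(u')$ has a density bounded by $1/\tau$.

Independent shocks that are uniform on $[0,\tau]$ satisfy Assumption 3. So do independent Gaussian or logit shocks of any positive scale.

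Throughout, $C$ denotes constants that depend only on $p,q,\beta,K_1,K_2,K_c$, and $C_p$ denotes constants that depend only on $p$. In particular, they do not depend on $\mathbb X$, $D$, or the law of $\xi$.

**Lemma 1.** *Assumption 2 holds for every $p>2$ in the following cases.*

*i) (Moments.) If $\mathcal A=\{\pm\varphi_1,\dots,\pm\varphi_m\}$, one can take $D=C_pm$.*

*ii) (Pairwise kernels.) Let $\kappa$ map $\mathbb X\times\mathbb X$ into the unit ball of a Hilbert space and be 1-Lipschitz in each variable. Let $\mathcal A=\{e\cdot\kappa(x,\cdot):x\in\mathbb X,\ |e|\le1\}$. If $d\ge1$ and $\log\mathcal N(\mathbb X,\rho,\epsilon)\le d\log(3/\epsilon)$ for $\epsilon\le1$, one can take $D=C_pd^2$.*

*Proof.* See Appendix A.1. ∎

Case ii) covers McKean–Vlasov coefficients, which are Lipschitz functions of $x$ and $\int\kappa(x,y)\mu(dy)$. It applies to compact subsets of the unit ball of $\mathbb R^d$. It also applies to every space with $M\ge3$ points, with $d=\log M$.

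We use four standard facts; see [20]. Distances between vectors indexed by $i\le n$ are measured by $\|s\|_n=(\frac1n\sum_is_i^2)^{1/2}$.

**(G1)** $G$ is translation invariant, subadditive under sums of sets, and unchanged by taking closed convex hulls. If each point of $S$ is within $\eta$ of $S'$, then $G(S)\le G(S')+\eta$.

**(G2)** (Gaussian concentration.) If $S_1,\dots,S_m$ lie in one ball of radius $r$, then
$$G\Big(\bigcup_jS_j\Big)\le\max_jG(S_j)+r\sqrt{2(\log m)/n}.$$

**(G3)** (Sudakov–Fernique.) Let $\mathcal F$ be a class on $\mathbb X\times\mathbb U$, and let each $H_i$ be a real function of $mq$ variables that is $b$-Lipschitz for the Euclidean norm. Then
$$G\Big(\big\{\big(H_i(\psi_1(x_i,\cdot),\dots,\psi_m(x_i,\cdot))\big)_{i\le n}:\psi_j\in\mathcal F\big\}\Big)\le bmq\,G_{qn}(\mathcal F).$$
The comparison process is $\frac bn\sum_{i,j,u}g_{iju}\psi_j(x_i,u)$.

**(G4)** (Symmetrization.) Let $\hat\mu$ be the empirical measure of $n$ independent points, which need not be identically distributed. For either sign,
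$$E\sup_{\psi\in\mathcal F}\pm\langle\psi,\hat\mu-E\hat\mu\rangle\le3G_n(\mathcal F).$$

Thus $3r_n$ bounds the expected sampling error in $\|\cdot\|_{\mathcal A}$.

### 2.2 The Measure Valued MDP

Adding a constant to the shocks shifts all costs equally, so we normalize $E\min_u\xi(u)=0$.

A *rule* is a stochastic kernel $\gamma(u|x,\xi)$. Applied to a population $\mu$, it gives a state-action law and a mean shock cost:
$$\Theta_{\mu,\gamma}(dx,u)=\mu(dx)\,E\gamma(u|x,\xi),\qquad h(\mu,\gamma)=\int E\sum_u\xi(u)\gamma(u|x,\xi)\,\mu(dx).$$
For $\Theta\in\mathcal P(\mathbb X\times\mathbb U)$ with first marginal $\mu$, put
$$k(\Theta)=\int c(x,u,\mu)\,d\Theta,\qquad F(\Theta,w^0)=\int\mathcal T^{w^0}(\cdot|x,u,\mu)\,d\Theta.$$
The optimal cost $K^*_\beta$ of the infinite population is the bounded solution of the Bellman equation
$$K^*_\beta(\mu)=\inf_\gamma\{h(\mu,\gamma)+Q(\Theta_{\mu,\gamma})\},\qquad Q(\Theta)=k(\Theta)+\beta EK^*_\beta(F(\Theta,w^0)).\tag{1}$$
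It is the uniform limit of value iteration.

### 2.3 The Dual Class

For $y\in\mathbb R^{\mathbb U}$, let $\Phi(y)=E\min_u(y_u+\xi(u))$. This function vanishes at zero and is 1-Lipschitz for the maximum norm. For a function $\psi$ on $\mathbb X\times\mathbb U$, write $\Phi\psi(x)=\Phi(\psi(x,\cdot))$. Pointwise minimization gives
$$\inf_\gamma\{h(\mu,\gamma)+\langle\psi,\Theta_{\mu,\gamma}\rangle\}=\langle\Phi\psi,\mu\rangle.\tag{2}$$

Set
$$L=\frac{2K_c}{1-\beta(K_1+K_2)},\qquad\Lambda=K_c+\beta LK_2,\qquad B=\frac{K_c+\Lambda}{1-\beta}.$$
Let $\Psi_0=\{0\}$. Given $\Psi_t$, let $\mathcal H_{t,\mu}$ consist of the functions
$$(x,u)\mapsto c(x,u,\mu)+\beta E\int v_{w^0}(y)\,\mathcal T^{w^0}(dy|x,u,\mu),\tag{3}$$
where $w^0\mapsto v_{w^0}\in\Phi\Psi_t$ is measurable and takes finitely many values. Define
$$\Psi_{t+1}=\overline{\operatorname{conv}}\Big(\bigcup_{\mu\in\mathcal P(\mathbb X)}\mathcal H_{t,\mu}+\Lambda\mathcal A\Big)\subset C(\mathbb X\times\mathbb U).$$
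The term $\Lambda\mathcal A$ is a price that an agent pays for its effect on the others. Future prices may depend arbitrarily on the common noise.

**Lemma 2.** *Under Assumption 1, the sets $\Psi_t$ converge in the uniform Hausdorff distance $d_H$ to a set $\Psi=\Psi_\infty$, and*
$$d_H(\Psi_t,\Psi_s)\le B\beta^s\quad\text{for }s\le t\le\infty .$$
*All these sets are compact and convex. Their members are bounded by $B$ and are $L$-Lipschitz in $x$. For all $\mu,\mu',\Theta,\Theta'$,*
$$Q(\Theta)-Q(\Theta')\le\sup_{\psi\in\Psi}\langle\psi,\Theta-\Theta'\rangle,\tag{4}$$
$$K^*_\beta(\mu)-Q(\Theta')\le\sup_{\psi\in\Psi}\{\langle\Phi\psi,\mu\rangle-\langle\psi,\Theta'\rangle\},\tag{5}$$
$$K^*_\beta(\mu)-K^*_\beta(\mu')\le\sup_{\psi\in\Psi}\langle\Phi\psi,\mu-\mu'\rangle.\tag{6}$$

*Proof.* See Appendix A.2. ∎

Replacing $\Phi\Psi$ in (6) by all $L$-Lipschitz functions gives the Wasserstein estimate of [4]. We show next that $\Psi$ is far smaller than that class when $\mathcal A$ is.

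## 3 Complexity of the Dual Class

For a uniformly bounded class $\mathcal F$, write
$$[\mathcal F]=\sup_{n\ge1}G_n(\mathcal F)/r_n .$$
We need three preparatory lemmas. They are proved in Appendices A.3–A.5.

**Lemma 3.** *If $[\mathcal F]\le a$, then for every $\epsilon>0$ and every finitely supported probability measure $P$,*
$$\log\mathcal N(\mathcal F,L^2(P),\epsilon)\le D(C_pa/\epsilon)^p .$$

The next lemma says that, since $p>2$, large scales contribute little to the complexity.

**Lemma 4.** *Let $(S,\mathsf d)$ be a bounded pseudometric space with $\log\mathcal N(S,\mathsf d,\epsilon)\le n(b/\epsilon)^p$ for all $\epsilon>0$. Let $H:S\to\mathbb R^n$ be 1-Lipschitz, and let $S(s,r)$ be the closed ball of radius $r$ about $s$. For every $R\ge1$,*
$$G(H(S))\le\sup_{s\in S}G\big(H(S(s,Rb))\big)+C_pbR^{1-p/2}.$$

As a consequence, the union over all mean-field terms costs a factor arbitrarily close to one, plus an additive constant.

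**Lemma 5.** *Let Assumption 2 hold. Let $\mathcal H_\mu$, $\mu\in\mathcal P(\mathbb X)$, be uniformly bounded classes with $[\mathcal H_\mu]\le a$ and $d_H(\mathcal H_\mu,\mathcal H_{\mu'})\le\Lambda\|\mu-\mu'\|_{\mathcal A}$. For every $\delta>0$,*
$$\Big[\bigcup_\mu\mathcal H_\mu\Big]\le(1+\delta)a+C(p,\delta)\Lambda .$$

It remains to treat the minimization over actions. For any shock law, (G3) gives
$$G_n(\Phi\mathcal F)\le qG_{qn}(\mathcal F),\qquad[\Phi\mathcal F]\le q^{1-1/p}[\mathcal F].\tag{7}$$
This factor may exceed $1/\beta$. Under Assumption 3 it almost disappears for large samples.

**Lemma 6.** *Let Assumption 3 hold and let $\delta>0$. There is $c_0=c_0(p,q,\delta)>0$ such that*
$$[\mathcal F]\le a\ \text{ and }\ ar_n\le c_0\tau\quad\Longrightarrow\quad G_n(\Phi\mathcal F)\le(1+\delta)ar_n .$$

*Proof.* Let $\pi(y)\in\mathcal P(\mathbb U)$ be the law of the almost surely unique minimizer of $y_u+\xi(u)$.

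Suppose that the minimizers for $y$ and $y+\zeta$ differ. Then for some pair $u\ne u'$, the difference $\xi(u)-\xi(u')$ lies in a deterministic interval of length at most $2|\zeta|_\infty$. This has probability at most $q^2|\zeta|_\infty/\tau$. Hence
$$|\pi(y+\zeta)-\pi(y)|_1\le2q^2|\zeta|_\infty/\tau.\tag{8}$$
Keeping the old minimizer after the perturbation loses at most $2|\zeta|_\infty$, and loses nothing if the minimizers agree. Therefore
$$|\Phi(y+\zeta)-\Phi(y)-\pi(y)\cdot\zeta|\le2|\zeta|_\infty\min\{1,q^2|\zeta|_\infty/\tau\}\le2q\tau^{-1/2}|\zeta|_\infty^{3/2}.\tag{9}$$

Fix $x_1,\dots,x_n$, and give $\mathcal F$ the pseudometric
$$\mathsf d(\psi,\psi')^2=\frac1n\sum_{i,u}|\psi(x_i,u)-\psi'(x_i,u)|^2 .$$
The map $H(\psi)=(\Phi\psi(x_i))_{i\le n}$ is 1-Lipschitz. By Lemma 3 and the identity $D=nr_n^p$, Lemma 4 applies with $b=C_p\sqrt q\,ar_n$.

Consider the ball of radius $Rb$ about some $\psi_0$. Put $\pi_i=\pi(\psi_0(x_i,\cdot))$ and $\zeta_i=(\psi-\psi_0)(x_i,\cdot)$. By (9), up to a term independent of $\psi$,
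$$\Phi\psi(x_i)=\pi_i\cdot\psi(x_i,\cdot)+e_i(\psi),\qquad|e_i(\psi)|\le2q\tau^{-1/2}|\zeta_i|_\infty^{3/2}.$$
Draw $u_i\sim\pi_i$, independently of the Gaussians. Jensen's inequality bounds the linear part:
$$E\sup_\psi\frac1n\sum_ig_i\,\pi_i\cdot\psi(x_i,\cdot)\le E\sup_\psi\frac1n\sum_ig_i\psi(x_i,u_i)\le ar_n .$$
For $\psi$ in the ball, Hölder's inequality gives
$$\frac1n\sum_i|g_i|\,|\zeta_i|_\infty^{3/2}\le\Big(\frac1n\sum_ig_i^4\Big)^{1/4}(Rb)^{3/2}.$$
Combining these bounds with Lemma 4,
$$G(H(\mathcal F))\le ar_n+3q\tau^{-1/2}(Rb)^{3/2}+C_pbR^{1-p/2}.$$
Choose $R=R(p,q,\delta)$ so that the last term is at most $\delta ar_n/2$. The middle term has the same bound when $ar_n\le c_0\tau$ and $c_0$ is small enough. ∎

We now define the error terms used in the rest of the paper:
$$\alpha=\min\Big\{1,\frac{\log(1/\beta)}{\log q}\Big\},\qquad\epsilon_n=\begin{cases}\min\{r_n^\alpha,\ \tau^{1-1/\alpha}r_n\}&\text{under Assumption 3},\\ r_n^\alpha&\text{otherwise}.\end{cases}$$

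**Proposition 1.** *Under Assumptions 1 and 2, $G_n(\Psi)\le C\epsilon_n$ for all $n$.*

*Proof.* Put $a_t=[\Psi_t]$, so that $a_0=0$.

*Step 1: a recursion.* Fix $\mu$ and points $(x_i,u_i)$. Given $w^0$, draw $Y_i\sim\mathcal T^{w^0}(\cdot|x_i,u_i,\mu)$. Moving the expectation in (3) outside the supremum, we bound the complexity of $\mathcal H_{t,\mu}$ at these points by
$$\beta E\sup_{v\in\Phi\Psi_t}\frac1n\sum_ig_iv(Y_i)\le\beta G_n(\Phi\Psi_t).$$
By Assumption 1, the function (3) changes by at most $\Lambda\|\mu-\mu'\|_{\mathcal A}$ when $\mu$ is replaced by $\mu'$. Lemma 5, (G1) and $[\mathcal A]\le1$ now give, for every $\delta>0$,
$$a_{t+1}\le(1+\delta)\beta[\Phi\Psi_t]+C(p,\delta)\Lambda.\tag{10}$$

*Step 2: a bound for every shock law.* Take $1+\delta=2^{1/(2p)}$. Then (7) and (10) give
$$a_{t+1}\le2^{-1/(2p)}\beta q\,a_t+C,$$
and so $a_t\le C\max\{1,\beta q\}^t$. Using Lemma 2 when $t>s$, we find that for all $t\le\infty$ and all integers $s\geq0$,
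$$G_n(\Psi_t)\le C\max\{1,\beta q\}^sr_n+B\beta^s .$$
If $\beta q\le1$, let $s\to\infty$. If $\beta q>1$ and $r_n\le1$, take $s=\lfloor\log_q(1/r_n)\rfloor$. If $r_n>1$, use $G_n(\Psi_t)\le B$. Together with (7), these three cases give
$$G_n(\Psi_t)+G_n(\Phi\Psi_t)\le Cr_n^\alpha\qquad(t\le\infty).\tag{11}$$

*Step 3: improvement under Assumption 3.* Choose $\delta$ with $(1+\delta)^2\beta<1$, and let $c_0$ be given by Lemma 6. For those $n$ with $a_tr_n\le c_0\tau$, that lemma gives $G_n(\Phi\Psi_t)/r_n\le(1+\delta)a_t$. For all other $n$, (11) and Young's inequality give
$$G_n(\Phi\Psi_t)/r_n\le Cr_n^{\alpha-1}\le C(a_t/\tau)^{1-\alpha}\le a_t+C\tau^{1-1/\alpha}.$$
Substituting into (10),
$$a_{t+1}\le(1+\delta)^2\beta\,a_t+C\tau^{1-1/\alpha}.$$
Hence $a_t\le C\tau^{1-1/\alpha}$ for all $t$. The bound passes to $\Psi$ by Lemma 2 and (G1). ∎

## 4 Infinite Population Limit

**Theorem 1.** *Under Assumptions 1 and 2, for every $N$ and every $\mathbf x\in\mathbb X^N$,*
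$$|J^{N,*}_\beta(\mathbf x)-K^*_\beta(\mu_{\mathbf x})|\le C\epsilon_N .$$
*In particular:*

*i) under Assumption 3, the error is at most $C\tau^{1-1/\alpha}(D/N)^{1/p}$;*

*ii) for any shock law, including $\xi=0$, it is at most $C(D/N)^{\alpha/p}$.*

*Proof.* Let $\hat\mu$ and $\hat\Theta$ be empirical measures of $n$ independent points of $\mathbb X$ and $\mathbb X\times\mathbb U$, respectively. By (4), (6), (7), (G4) and Proposition 1,
$$|EK^*_\beta(\hat\mu)-K^*_\beta(E\hat\mu)|\le C\epsilon_n,\qquad|EQ(\hat\Theta)-Q(E\hat\Theta)|\le C\epsilon_n.\tag{12}$$

Consider any admissible policy. Let $\mu_t=\mu_{\mathbf x_t}$, let $\Theta_t$ be the empirical state-action measure, and put
$$\Delta_t=\frac1N\sum_i\xi^i_t(u^i_t)+Q(\Theta_t)-K^*_\beta(\mu_t).$$
Given the history, the actions at time $t$ and $w^0_t$, the next states are independent. The conditional mean of $\mu_{t+1}$ is $F(\Theta_t,w^0_t)$. So (12) gives
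$$\big|E[k(\Theta_t)+\beta K^*_\beta(\mu_{t+1})]-EQ(\Theta_t)\big|\le C\epsilon_N .$$
Multiplying by $\beta^t$ and summing,
$$\Big|J^N_\beta(\mathbf x,\boldsymbol\gamma)-K^*_\beta(\mu_{\mathbf x})-\sum_t\beta^tE\Delta_t\Big|\le C\epsilon_N.\tag{13}$$

*Lower bound.* Apply (5) to $\mu_t$ and $\Theta_t$. Whatever actions are chosen,
$$-\Delta_t\le\sup_{\psi\in\Psi}\frac1N\sum_i\Big(\Phi\psi(x^i_t)-\min_u\big(\psi(x^i_t,u)+\xi^i_t(u)\big)\Big).$$
Given $\mathbf x_t$, the summands are independent and centered. Adding $\min_u\xi^i_t(u)$ to each makes them bounded and leaves the expected supremum unchanged. By (G4) and (G3), that expectation is at most $3qG_{qN}(\Psi)\le C\epsilon_N$. Thus (13) gives
$$J^{N,*}_\beta(\mathbf x)\ge K^*_\beta(\mu_{\mathbf x})-C\epsilon_N .$$

*Upper bound.* Suppose that a rule $\gamma_t$ is selected without using the current shocks, and that the agents apply it independently. The second estimate in (12) gives
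$$E\Delta_t\le E\big[h(\mu_t,\gamma_t)+Q(\Theta_{\mu_t,\gamma_t})-K^*_\beta(\mu_t)\big]+C\epsilon_N.\tag{14}$$
Fix $\eta>0$ and a Borel map $\phi:\mathbb X\to\mathbb X$ that has finite range and moves points by at most $\eta$. The image $\nu=\phi_\#\mu_t$ takes finitely many values. For each of them choose an $\eta$-minimizer $\gamma_\nu$ in (1), and use $\gamma_t(\cdot|x,\xi)=\gamma_\nu(\cdot|\phi(x),\xi)$.

By (4), (6) and the Lipschitz bound on $\Psi$, the bracket in (14) is at most $(1+2L)\eta$. Apply (13) and let $\eta\to0$. ∎

**Remark 1.** For the pairwise interactions of Lemma 1, Assumptions 1 and 3 give the error $O((d^2/N)^{1/p})$ for every $p>2$. For $m$ moments they give $O((m/N)^{1/p})$ on any compact state space. Even without shocks, a team of size $d^2\epsilon^{-p/\alpha}$, up to a constant, is enough for accuracy $\epsilon$ in the pairwise case.

## 5 Finite Model Construction via Population Sampling

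### 5.1 The Finite Model

We use the sampled model of [4, Section 5.2]. Let $\hat{\mathbb X}\subset\mathbb X$ have $M$ points, and let $\phi:\mathbb X\to\hat{\mathbb X}$ be a Borel map with $\rho(x,\phi(x))\le L_{\mathbb X}$.

The states of the finite model are the empirical measures $\nu$ of $n$ points of $\hat{\mathbb X}$, and its actions are the rules. The stage cost is $h(\nu,\gamma)+k(\Theta_{\nu,\gamma})$. The next state $\nu'$ is obtained by drawing $w^0$, drawing $n$ independent points from $F(\Theta_{\nu,\gamma},w^0)$, and applying $\phi$.

Let $\hat K_\beta$ be the optimal cost. For each $\nu$, choose a rule $\hat\gamma_\nu$ that attains the infimum in the Bellman equation of this model up to $\epsilon_n$. Put $\hat\Theta_\nu=\Theta_{\nu,\hat\gamma_\nu}$.

**Proposition 2.** *Under Assumptions 1 and 2, for every $\nu$,*
$$|\hat K_\beta(\nu)-K^*_\beta(\nu)|\le C(L_{\mathbb X}+\epsilon_n),$$
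$$h(\nu,\hat\gamma_\nu)+Q(\hat\Theta_\nu)\le K^*_\beta(\nu)+C(L_{\mathbb X}+\epsilon_n).$$

*Proof.* By (6) and (12), for every rule,
$$|EK^*_\beta(\nu')-EK^*_\beta(F(\Theta_{\nu,\gamma},w^0))|\le e:=LL_{\mathbb X}+C\epsilon_n .$$
The expressions minimized in the two Bellman equations therefore differ by at most $\beta(e+\max_\nu|\hat K_\beta-K^*_\beta|)$. It follows that both $\max_\nu|\hat K_\beta-K^*_\beta|$ and this difference are at most $\beta e/(1-\beta)$. ∎

### 5.2 Near Optimality of the Fitted Policy

The sampling error no longer depends on $M$, so we can take $n$ much smaller than $M$. Most agents may then lie in bins that the sample misses, where the finite model does not determine an action. We extend its solution by choosing
$$\psi_\nu\in\operatorname*{argmax}_{\psi\in\Psi}\{\langle\Phi\psi,\nu\rangle-\langle\psi,\hat\Theta_\nu\rangle\}.\tag{15}$$
This is a concave maximization over a compact convex set. For logit shocks it is a logistic regression of the actions of the finite model on its states.

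The policy $\hat{\boldsymbol\gamma}$ acts as follows at each time.

- Draw $n$ agents uniformly with replacement, and reveal the distribution $\nu$ of their bins to the team.
- Each agent plays a minimizer of $\psi_\nu(x,u)+\xi(u)$, using its own state and shocks.

This policy is stationary and symmetric.

**Theorem 2.** *Under Assumptions 1–3, for all $n$, $N$ and $\mathbf x\in\mathbb X^N$,*
$$J^N_\beta(\mathbf x,\hat{\boldsymbol\gamma})-J^{N,*}_\beta(\mathbf x)\le\frac C\tau(L_{\mathbb X}+\epsilon_n)+C\epsilon_N .$$
*In particular, if $n\le N$ and $L_{\mathbb X}\le r_n$, the regret is at most $C\tau^{-1/\alpha}(D/n)^{1/p}$.*

*Proof.* For $\psi,\psi'\in\Psi$, define
$$\ell_{\psi,\psi'}(x)=\Phi\psi(x)+\pi(\psi(x,\cdot))\cdot(\psi'-\psi)(x,\cdot).$$
This is the expectation of $\psi'(x,u)+\xi(u)$ when $u$ minimizes $\psi(x,u)+\xi(u)$.

Condition on the current population $\mu$, and let $\gamma$ be the rule selected by the sample $\nu$. By (4),
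$$h(\mu,\gamma)+Q(\Theta_{\mu,\gamma})\le Q(\hat\Theta_\nu)+\sup_{\psi'\in\Psi}\{\langle\ell_{\psi_\nu,\psi'},\mu\rangle-\langle\psi',\hat\Theta_\nu\rangle\}.$$
By (9), the gradient of $\Phi$ is $\pi$. The first order condition for (15), followed by (2), gives for every $\psi'\in\Psi$
$$\langle\ell_{\psi_\nu,\psi'},\nu\rangle-\langle\psi',\hat\Theta_\nu\rangle\le\langle\Phi\psi_\nu,\nu\rangle-\langle\psi_\nu,\hat\Theta_\nu\rangle\le h(\nu,\hat\gamma_\nu).$$
Combining these inequalities with Proposition 2,
$$h(\mu,\gamma)+Q(\Theta_{\mu,\gamma})\le K^*_\beta(\nu)+C(L_{\mathbb X}+\epsilon_n)+\sup_{\psi,\psi'\in\Psi}\langle\ell_{\psi,\psi'},\mu-\nu\rangle.\tag{16}$$

By (8), the map $(y,y')\mapsto\Phi(y)+\pi(y)\cdot(y'-y)$ is $C/\tau$-Lipschitz on $[-B,B]^{2q}$. Each $\ell_{\psi,\psi'}$ is therefore $C/\tau$-Lipschitz in $x$. Replacing $\nu$ by the unquantized sample changes the supremum in (16) by at most $CL_{\mathbb X}/\tau$. After this replacement, (G4), (G3) and Proposition 1 bound its expectation by $C\epsilon_n/\tau$.

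By (6) and (12), we also have $EK^*_\beta(\nu)\le K^*_\beta(\mu)+LL_{\mathbb X}+C\epsilon_n$. The expected bracket in (14) is thus at most $C(L_{\mathbb X}+\epsilon_n)/\tau$. The result follows from (13) and Theorem 1. ∎

When the model has no shocks, the agents can generate them as private randomization.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\xi=0$, and let $D\le n\le N$. There is a stationary symmetric randomized policy, using only each agent's own state and a shared sample of $n$ agents, whose regret is at most $C(D/n)^{\alpha/(2p)}$.*

*Proof.* Add independent artificial shocks that are uniform on $[0,\tau]$. This does not decrease the cost of any policy, and it increases the optimal cost by at most $\tau/(1-\beta)$. Apply Theorem 2 to the perturbed model with $\tau=r_n^{\alpha/2}$ and $L_{\mathbb X}\le r_n^\alpha$. ∎

**Remark 2.** Consider pairwise interactions on the unit ball of $\mathbb R^d$, under Assumptions 1 and 3 with $\tau$ fixed. For small $\epsilon$ and $N\ge n$, regret $\epsilon$ is reached with $n=O(d^2\epsilon^{-p})$ observed agents. The finite model has at most
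$$M^n=\exp\big(O(d^3\epsilon^{-p}\log(1/\epsilon))\big)$$
states. We make no claim about the running time of (15).

## 6 Comparison of the Rates with and without Shocks

We first check that Theorem 1 i) is optimal in both $D$ and $N$.

**Proposition 3.** *Let $p>2$ and $N\ge D\ge1$, and fix any discount factor and shock law. There is a model satisfying Assumptions 1 and 2, with $K_1=K_2=0$ and $K_c=1$, such that*
$$J^{N,*}_\beta(\mathbf x)-K^*_\beta(\mu_{\mathbf x})\ge\beta r_N/3\quad\text{for every }\mathbf x.$$

*Proof.* Let $\mathbb X$ have $M=2N$ points at mutual distance one. Let $\mathcal A$ consist of all functions bounded by $a=\frac12(D/M)^{1/p}$. Then
$$G_n(\mathcal A)\le a\min\{1,\sqrt{M/n}\}\le r_n .$$
The entropy of $\mathcal P(\mathbb X)$ vanishes for $\epsilon\ge2a$. For smaller $\epsilon$ it is at most $M\log(1+2a/\epsilon)\le D\epsilon^{-p}$.

At each step, redraw all states independently from the uniform law $\bar\mu$. Take $c=\|\mu-\bar\mu\|_{\mathcal A}$. The optimal shock costs of the finite and infinite populations agree. From time one onward, the infinite population has $c=0$. The finite team leaves at least half of $\mathbb X$ empty, so it has $c\ge a\ge r_N/3$. ∎

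The next result shows that Assumption 3 cannot be dropped, even if the dynamics do not depend on the population.

**Theorem 3.** *Let $q\ge3$ be prime, $\lambda=1-1/q$ and $0<\beta<1$. There is a model with $q$ actions and $\xi=0$ that satisfies Assumption 1 with $K_2=0$, and whose cost is a quadratic function of $q$ moments, such that*
$$\sup_{\mathbf x}\big(K^*_\beta(\mu_{\mathbf x})-J^{N,*}_\beta(\mathbf x)\big)\ge c_1N^{-\alpha_0},\qquad\alpha_0=\frac{\log(1/(\beta\lambda))}{\log(2\lambda)},$$
*for all $N$ and some $c_1=c_1(\beta,q)>0$.*

*Proof.* Let $\mathbb U=\mathbb F_q$, and let $w^0$ be uniform on $\mathbb F_q$. A state is a triple $(e,y,s)$, where $e\in\{0,1\}$, $y\in\mathbb F_q$, and $s$ is a finite or infinite binary word.

Fix $\theta\in(\beta,1)$. States with different $(e,y)$ are at distance one. Other distinct states are at distance $\theta^j$, where $j$ is the length of the longest common prefix of their words. This space is compact.

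The dynamics are as follows.

- From $(0,y,s)$, an agent moves to $(1,y',s')$. Here $y'$ is uniform and $s'$ is a uniform word of the same length as $s$, both drawn privately and independently.
- From $(1,y,s_1s')$, it moves to $(1,\,y+u(w^0-s_1),\,s')$.
- The states $(1,y,\emptyset)$ are absorbing.

Couple the private draws by truncating one infinite random word. This shows that Assumption 1 ii) holds with $K_1=1/\theta$ and $K_2=0$.

Let $m_y$ be the mass of $(1,y,\emptyset)$, and take $c=\sum_{y\ne y'}m_ym_{y'}$. The indicators of these states are 1-Lipschitz. With $\mathcal A$ consisting of them and their negatives, Assumption 1 iii) holds with $K_c=2q$.

Start all agents with $e=0$ and a word of length $T\ge1$.

*The infinite population.* Let $\mu$ be supported on states with $e=1$ and words of length $j$. Let $\chi(\mu)$ be the largest value of $P(y\ne y')$ over couplings of $\mu$ with itself under which the two words agree. We claim that
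$$K^*_\beta(\mu)\ge\frac{(\beta\lambda)^j}{2(1-\beta)}\chi(\mu).\tag{17}$$
For $j=0$ this follows from $c=1-\sum_ym_y^2\ge1-\max_ym_y\ge\chi(\mu)/2$.

For the induction step, apply any rule to both members of an optimal coupling. If $y\ne y'$, the equation
$$y+u(w^0-s_1)=y'+u'(w^0-s_1)$$
has at most one solution $w^0$. Thus $E\chi(F(\Theta_{\mu,\gamma},w^0))\ge\lambda\chi(\mu)$, and (1) gives (17).

At time one the law of $(y,s)$ is uniform, and coupling $y$ with $y+1$ gives $\chi=1$. Hence
$$K^*_\beta(\mu_{\mathbf x})\ge\frac{\beta^{T+1}\lambda^T}{2(1-\beta)}.$$

*The finite team.* At time one, call an agent good if no other agent has its word. By interpolation, the team can choose a multilinear polynomial $P:\mathbb F_q^T\to\mathbb F_q$ with $P(s^i)=y^i$ for every good agent.

Suppose that the good agents satisfy $y=P(s)$ for the current polynomial and their current words. Each agent with word $s_1s'$ plays $u=P(1,s')-P(0,s')$. The new label of a good agent is then $P(w^0,s')$. So there is again a multilinear polynomial that fits all good agents, and the team selects one from the observed states.

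At time $T+1$ the polynomial is constant, so all good agents have the same label. The expected fraction of other agents is at most $N2^{-T}$, and $c$ is at most twice that fraction. Therefore
$$J^{N,*}_\beta(\mathbf x)\le\frac{\beta^{T+1}}{1-\beta}\,2N2^{-T}.$$

Take the least $T$ with $(2\lambda)^T\ge8N$. The difference of the two costs is then at least $\beta(\beta\lambda)^T/4\ge c_1N^{-\alpha_0}$. ∎

For $q=11$ and $\beta=0.99$, the worst-case error of this model is at least $c_1N^{-0.18}$. If independent shocks uniform on $[0,\tau]$ are added, Theorem 1 gives the error $O(N^{-0.49})$ for every $\tau\in(0,1]$. Moreover, $\alpha_0\to0$ as $\beta\to1$ and $q\to\infty$. The exponent without shocks must therefore depend on these parameters.

Our results leave two gaps. We do not reach the endpoint $p=2$, since the constants diverge as $p\downarrow2$. We also do not determine the best exponent without shocks.

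## Appendix A Proofs of Technical Results

### A.1 Proof of Lemma 1

In both cases $G_n(\mathcal A)\le1$, and the entropy vanishes for $\epsilon\ge2$.

i) By (G2), $G_n(\mathcal A)\le\sqrt{2\log(2m)/n}$. The moment vectors lie in $[-1,1]^m$, so the entropy is at most $m\log(1+2/\epsilon)$.

ii) For fixed $x$, the class $\{e\cdot\kappa(x,\cdot):|e|\le1\}$ has complexity at most $n^{-1/2}$. Taking an $\eta$-net of $\mathbb X$ and using (G1) and (G2),
$$G_n(\mathcal A)\le n^{-1/2}+\sqrt{2d\log(3/\eta)/n}+\eta .$$
Put $p_0=(2+p)/2$. Choosing $\eta=\sqrt{d/n}$ when $n\ge d$ gives
$$G_n(\mathcal A)\le\min\{1,C_p(d/n)^{1/p_0}\}\le C_p(d/n)^{1/p}.$$

Let $\epsilon<2$. By (G4), every $\mu$ is within $\epsilon/2$ of an empirical measure of $m=\lceil C_pd\epsilon^{-p_0}\rceil$ points; this is Maurey's empirical method. Move these points to an $\epsilon/2$-net of $\mathbb X$. The entropy is then at most $md\log(6/\epsilon)\le C_pd^2\epsilon^{-p}$. ∎

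### A.2 Proof of Lemma 2

The uniform and Lipschitz bounds follow by induction from the identities
$$K_c+\beta B+\Lambda=B,\qquad K_c+\beta LK_1+\Lambda=L .$$
Compactness follows from the Arzelà–Ascoli theorem. The map $\Psi_t\mapsto\Psi_{t+1}$ contracts $d_H$ by the factor $\beta$, and $d_H(\Psi_t,\Psi_0)\le B$. This proves the convergence and its rate.

Define value iteration by $Q_0=0$ and
$$V_t(\mu)=\inf_\gamma\{h(\mu,\gamma)+Q_t(\Theta_{\mu,\gamma})\},\qquad Q_{t+1}(\Theta)=k(\Theta)+\beta EV_t(F(\Theta,w^0)).$$
We prove (4)–(6) for $Q_t,V_t,\Psi_t$ by induction. Inequality (4) is trivial for $t=0$.

If (4) holds at stage $t$, then
$$V_t(\mu)-Q_t(\Theta')\le\inf_\gamma\max_{\psi\in\Psi_t}\{h(\mu,\gamma)+\langle\psi,\Theta_{\mu,\gamma}-\Theta'\rangle\}.$$
The expression in braces is affine in $\gamma$ on the convex set of rules. It is affine and continuous in $\psi$ on the compact convex set $\Psi_t$. Under these conditions the minimax theorem [9] allows us to exchange the infimum and the maximum. By (2), this gives (5).

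Now take $\Theta'=\Theta_{\mu',\gamma'}$ in (5). By (2), $\langle\psi,\Theta'\rangle\ge\langle\Phi\psi,\mu'\rangle-h(\mu',\gamma')$. Minimizing over $\gamma'$ gives (6). In particular $V_t$ is continuous, so $Q_{t+1}$ is well defined.

Let $\Theta,\Theta'$ have first marginals $\mu,\mu'$. Write $\psi_{v,\mu}$ for the function (3). Apply (6) for each value of $w^0$. Since $\Phi\Psi_t$ is compact, the supremum there can be approximated by measurable, finitely valued choices $v_{w^0}$. Hence
$$\begin{aligned}Q_{t+1}(\Theta)-Q_{t+1}(\Theta')&\le\sup_v\{\langle\psi_{v,\mu},\Theta\rangle-\langle\psi_{v,\mu'},\Theta'\rangle\}\\&\le\sup_v\langle\psi_{v,\mu},\Theta-\Theta'\rangle+\Lambda\|\mu-\mu'\|_{\mathcal A}\\&\le\sup_{\psi\in\Psi_{t+1}}\langle\psi,\Theta-\Theta'\rangle .\end{aligned}$$
This is (4) at stage $t+1$. Value iteration is a $\beta$-contraction, so letting $t\to\infty$ completes the proof. ∎

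### A.3 Proof of Lemma 3

A finite set is *$\epsilon$-shattered* by $\mathcal F$ if there is a function $b$ on it with the following property. For every subset $I$, some $\psi\in\mathcal F$ satisfies $\psi\ge b+\epsilon$ on $I$ and $\psi\le b$ on its complement. Let $\operatorname{fat}(\epsilon)$ be the largest size of such a set.

We use the following theorem of Rudelson and Vershynin [17, Theorem 1.3 and its majorant form in Section 6].

> Suppose that $\operatorname{fat}(\epsilon)\le\bar v(\epsilon)$ for all $\epsilon>0$, where $\bar v$ is decreasing and $\bar v(3\epsilon)\le\bar v(\epsilon)/2$. Then $\log\mathcal N(\mathcal F,L^2(P),\epsilon)\le C_0\bar v(\epsilon/C_0)$ for every finitely supported probability measure $P$, where $C_0$ is an absolute constant.

Suppose that $m$ points are $\epsilon$-shattered. Choosing $I=\{i:g_i>0\}$ shows that $G_m(\mathcal F)\ge\epsilon/\sqrt{2\pi}$. Since $G_m(\mathcal F)\le a(D/m)^{1/p}$, we get $m\le D(3a/\epsilon)^p$. Apply the theorem with $\bar v(\epsilon)=D(3a/\epsilon)^p$. ∎

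### A.4 Proof of Lemma 4

Put $\omega(r)=\sup_sG(H(S(s,r)))$. A ball of radius $2r$ is the union of its intersections with at most $\mathcal N(S,\mathsf d,r)$ balls of radius $r$. The images of these intersections lie in one ball of radius $2r$. By (G2),
$$\omega(2r)\le\omega(r)+2\sqrt2\,r\,(b/r)^{p/2}.$$
Sum over $r=2^jRb$, $j\ge0$. The series is geometric because $p>2$, and $\omega(r)=G(H(S))$ for large $r$. ∎

### A.5 Proof of Lemma 5

Fix $n$ points. Let $S_\mu\subset\mathbb R^n$ be the restriction of $\mathcal H_\mu$ to them, and let $S=\bigcup_\mu S_\mu$.

Take an $\epsilon/(2\Lambda)$-net of $\mathcal P(\mathbb X)$, and an $\epsilon/2$-net of $S_\mu$ for each $\mu$ in it. Assumption 2 and Lemma 3 give
$$\log\mathcal N(S,\|\cdot\|_n,\epsilon)\le n(b/\epsilon)^p,\qquad b=2(\Lambda+C_pa)r_n .$$

Let $R\geq1$, and let $\mathcal M$ be an $Rr_n$-net of $\mathcal P(\mathbb X)$ with $\log|\mathcal M|\le nR^{-p}$. Since $\Lambda Rr_n\le Rb$, each point of $S(s,Rb)$ is within $\Lambda Rr_n$ of
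$$\bigcup_{\mu\in\mathcal M}\big(S_\mu\cap S(s,2Rb)\big).$$
By (G1) and (G2),
$$G(S(s,Rb))\le ar_n+2\sqrt2\,bR^{1-p/2}+\Lambda Rr_n .$$
Lemma 4 now gives
$$G(S)/r_n\le a+C_p(a+\Lambda)R^{1-p/2}+\Lambda R .$$
Choose $R$ so that $C_pR^{1-p/2}\le\delta$. ∎
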